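# Does Softmax Attention Prefer Rank One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the rank of the attention matrix gives a chain of submodels of self-attention. Ribot, Alexandr and Seigal proved that lightning self-attention on two or more tokens prefers none of them, and left softmax attention open. We show that their theorem fails for softmax. Take scalar outputs, any number of heads, and tokens drawn from a convex body that misses the origin. We give an explicit open set of continuous targets whose best approximations in the closed model are all sums of max-poolings, which are limits of rank-one heads. For these targets, any parameters with excess loss $\varepsilon$ have singular value ratio $\sigma_2/\sigma_1=O(\sqrt\varepsilon)$ in every head. For one head we prove that this is the only such preference. It disappears for vector outputs and for tokens that surround the origin, and no intermediate rank is preferred. Over a finite vocabulary, rank one is preferred in every output dimension.

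## 1 Introduction

Fitting a neural model $\mathcal F$ to a target $h$ means looking for a point of $\mathcal F$ nearest to $h$. Ribot, Alexandr and Seigal (2026) say that $\mathcal F$ has *proximity bias* toward a submodel $\mathcal F'$ when all targets in some open set have a locally nearest point in $\mathcal F'$. This notion does not depend on the parametrization or on the optimizer.

For lightning self-attention on at least two tokens, they prove that there is no proximity bias toward attention matrices of lower rank (their Theorem 4.1). They also find a preference of another kind. When the rank and the output dimension are both one, the model prefers the locus $U$ where the key and value vectors are parallel (their Theorem 4.3). They study softmax attention experimentally and name its geometry as a next step.

The softmax adds an inequality. A scalar output is a weighted average of values, so it cannot exceed the largest value. Equality requires every query to select the token of largest value, which happens when the attention matrix diverges in a rank-one direction. We ask whether this inequality is active for an open set of targets. The answer is not automatic: the values are trained too, so the residual can take both signs, and a head can change its attention on a small set of queries only.

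### 1.1 Summary of contributions

We construct an open set of targets for which every head of a multi-head softmax layer collapses to rank one, whatever rank it is allowed (Theorem 3.1). The set contains sums of log-sum-exp functions. We also bound the excess loss from below in terms of the singular values of the attention matrices, so every successful training method must exhibit the collapse.

For one head we determine exactly how far the two lightning theorems extend (Corollary 3.7). The main step is that hard attention is never locally optimal for a continuous target unless it is a multiple of a max-pooling (Theorem 3.5).

### 1.2 Related work

**Hard attention and low rank.** Tarzanagh et al. (2023) fix the value vector and minimize a decreasing loss on a finite sample. They use the same convexity inequality to show that selecting the best token is optimal, and they derive a low-rank bias from the key–query factorization. Here the loss is quadratic, the values are trained, and the low rank comes from the set of functions itself. Petit et al. (2026) study the convergence of softmax to hard attention and observe that rank-one matrices are exceptional for its derivatives.

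**Boundaries of neural models.** Best approximations can lie on an unattained boundary for an open set of targets. This is known for tensor rank (de Silva and Lim, 2008) and for monomial networks of width two (Grill et al., 2026). Those boundary points do not belong to the closure of a smaller architecture, whereas ours do. Henry et al. (2025) study identifiability of attention with and without normalization.

## 2 Proximity bias

Fix $d,t\ge2$ and $d'\ge1$. The tokens $X=(x_1,\dots,x_t)$ are independent with a common density $\rho$. The density is continuous and positive on a convex body $\Omega\subset\mathbb R^d$ and vanishes outside it. We assume $0\notin\partial\Omega$.

We regard a map $\Omega^t\to\mathbb R^{d'\times t}$ as an $\mathbb R^{d'}$-valued function of $X$ and a column index $i$, and we call $x_i$ the *query*. Expectations are over $X$ and a uniformly random $i$. The ambient space $\mathcal H$ is $L^2$, with $\|f\|^2=\mathbb E|f|^2$, and the loss is $\ell_h(f)=\|h-f\|^2$.

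Following Ribot et al. (2026), $\operatorname{Vor}_{\mathcal F}(\mathcal F')$ is the set of targets for which $\ell_h|_{\mathcal F}$ has a global minimizer in $\mathcal F'$. The set $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')$ is defined likewise with local minimizers. Let $\mathcal T\subset\mathcal H$ be the space of continuous targets with the uniform norm.

**Definition 2.1.** There is *proximity bias toward $\mathcal F'$ for continuous targets* if $\operatorname{Vor}^{\rm loc}_{\mathcal F}(\mathcal F')\cap\mathcal T$ has nonempty interior in $\mathcal T$.

For lightning attention this agrees with the original definition, because minimizers depend only on the orthogonal projection of $h$ to the cubic maps. For softmax attention the topology on targets matters; see Remark 3.4.

A *random target* is a Gaussian element of $\mathcal T$ on which every nonzero continuous linear functional has positive variance. It lies in each nonempty open set with positive probability (Bogachev, 1998, §3.6). Hence an event of probability zero has empty interior.

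## 3 Softmax Self-Attention

For $y\in\mathbb R^d$ put
$$
p_j(y)=\frac{e^{y^\top x_j}}{\sum_l e^{y^\top x_l}},\qquad \bar x(y)=\sum_jp_j(y)\,x_j .
$$
For $y\ne0$, let $x^*(y)$ be the token that maximizes $y^\top x_j$.

Given $A\in\mathbb R^{d\times d}$ and $V\in\mathbb R^{d'\times d}$, the *soft head* $f_{A,V}$ is $VX\operatorname{softmax}(X^\top AX)$. Its $i$-th column is $V\bar x(Ax_i)$. For $A\neq0$, the *hard head* $\lim_{\beta\to\infty}f_{\beta A,V}$ has columns $Vx^*(Ax_i)$ almost everywhere.

Fix a number of heads $N$. For $0\le a\le d$, let $\mathcal F_a$ be the closure in $\mathcal H$ of the sums of $N$ soft heads with $\operatorname{rank}A_m\le a$. We take closures so that the models contain the limits of training runs.

### 3.1 Multi-Head Attention

Let $d'=1$, and write $V=v^\top$. The *max-pooling* $M_v$ has every column equal to $\max_jv^\top x_j$. If $0\notin\Omega$, some $q$ satisfies $q^\top x>0$ on $\Omega$. Then $M_v$ is the hard head with $A=vq^\top$, and so
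$$
F_{\mathbf v}=M_{v_1}+\dots+M_{v_N}\in\mathcal F_1\qquad\text{for all }\mathbf v=(v_1,\dots,v_N).
$$

Fix pairwise nonparallel vectors $w_1,\dots,w_N$ that lie strictly on one side of a hyperplane through the origin. Let $L_\beta$ have every column equal to
$$
\sum_{m=1}^N\frac1\beta\log\sum_{j=1}^t e^{\beta w_m^\top x_j}.
$$
Let $\Pi_v$ be the orthogonal projection onto $v^\perp$. Matrices carry the operator norm.

**Theorem 3.1.** *Assume $d'=1$ and $0\notin\Omega$. There are $\delta,\beta_0>0$ such that the following holds for all $a\ge1$, $\beta\ge\beta_0$ and $0<\lambda\le1$, and for every target*
$$
h=F_{\mathbf w}+\lambda g\qquad\text{with}\qquad\|g-(L_\beta-F_{\mathbf w})\|_\infty<\delta/\beta .
$$

1. *The loss $\ell_h$ attains its minimum $\ell^*$ on $\mathcal F_a$, and every minimizer has the form $F_{\mathbf v}$.*
2. *There is $c>0$ such that every sum $f$ of $N$ soft heads, with parameters $(A_m,v_m)$, satisfies*
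$$
\ell_h(f)-\ell^*\ \ge\ c\,\max_m\left(\frac{1+\|\Pi_{v_m}A_m\|}{1+\|A_m\|}\right)^2. \tag{1}
$$

*Proof idea.* A good approximation $f$ has $\mathbf v$ close to $\mathbf w$, and its deficit $F_{\mathbf v}-f$ is nonnegative. The target lies above $F_{\mathbf v}$ where two values nearly tie, so a deficit there increases the loss. A large deficit increases the loss anywhere. It remains to control small deficits far from ties. Moving all tokens halfway to the query turns each attention weight into a multiple of its square root. So each such deficit forces a much larger one on another input. See Appendix A. ∎

Since $\sigma_2(A)\le\|\Pi_vA\|$, inequality (1) shows that a small excess loss $\varepsilon$ forces
$$
\sigma_2(A_m)/\sigma_1(A_m)=O(\sqrt\varepsilon)
$$
in every head. It also forces $\|A_m\|$ to diverge and the keys to align with $v_m$.

**Corollary 3.2.** *If $d'=1$ and $0\notin\Omega$, then every $\mathcal F_a$ with $a\geq 1$ has proximity bias toward $\mathcal F_1$ for continuous targets. For a random target $\xi$, the probability that all best approximations of $F_{\mathbf w}+\lambda\xi$ lie in $\mathcal F_1$ has a positive lower bound that is independent of $\lambda\in(0,1]$.*

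*Proof.* For $\lambda=1$, the targets in Theorem 3.1 form a uniform ball around $L_\beta$. For the second claim take $g=\xi$. ∎

By the Weierstrass theorem, this ball also contains a nonempty open subset of the polynomial maps of degree at most $n$, for all large $n$.

**Remark 3.3 (Variants).** If the heads have a query bias, so that $Ax_i$ becomes $Ax_i+b$, then part 1 holds without the assumption $0\notin\Omega$. It also holds in every output dimension if each head has one-dimensional values, that is, $\operatorname{rank}V_m\le1$. The minimizers are then sums of vector multiples of max-poolings.

**Remark 3.4 (Unbounded targets).** Let $N=1$. The targets for which some nonzero $M_v$ is a local minimizer have empty interior in $L^2$. So empty interior in $L^2$ can miss a preference that occurs with positive probability for every random target.

Both remarks are proved in Appendix A.4.

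### 3.2 Single-Head Attention

We now take $N=1$, $1\le a\le d$ and any $d'$, and show that the hypotheses of Theorem 3.1 are necessary. The model $\mathcal F_a$ consists of soft and hard heads (Lemma B.1). We begin with the hard ones.

**Theorem 3.5.** *Let $h$ be continuous. If a nonzero hard head is a local minimizer of $\ell_h$ on $\mathcal F_a$, then $0\notin\Omega$ and the head equals $o\,M_v$ for some $o\in\mathbb R^{d'}$ and $v\in\mathbb R^d$.*

*Proof idea.* Every other hard head has a jump, either where two scores tie or where $Ax_i=0$. Softening the jump changes the inner product with $h$ by a lower-order amount and decreases the squared norm at leading order. ∎

Let $U$ be the closure of the set of soft heads with $A=vq^\top$ and $V=ov^\top$. This is the softmax analogue of the locus that lightning attention prefers.

**Theorem 3.6.** *For a random target, the following holds almost surely.*

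1. *If $d'>1$ or $0\in\Omega$, no local minimizer of $\ell_h$ on $\mathcal F_a$ lies in $\mathcal F_{a-1}\cup U$.*
2. *Otherwise, every local minimizer that lies in $\mathcal F_{a-1}\cup U$ has the form $\pm M_v$.*

*Proof idea.* Dimension counts exclude the soft heads. They also exclude $o\,M_v$ when $(d-1)(d'-1)>0$. See Appendix B. ∎

Together with Corollary 3.2, this gives the classification.

**Corollary 3.7.** *Let $\mathcal F'$ be $U$, or $\mathcal F_s$ with $1\le s<a$. Then $\mathcal F_a$ has proximity bias toward $\mathcal F'$ for continuous targets if and only if $d'=1$ and $0\notin\Omega$.*

The table compares this with the lightning results of Ribot et al. (2026).

| Proximity bias toward | $d'=1$, $0\notin\Omega$ | $d'=1$, $0\in\Omega$ | $d'>1$ |
|---|---|---|---|
| lower rank, lightning | No | No | No |
| lower rank, softmax | **Yes** | No | No |
| $U$ when $a=1$, lightning | Yes | Yes | No |
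| $U$ when $a=1$, softmax | Yes | **No** | No |

### 3.3 Beyond continuous tokens

For a finite vocabulary the ambient space is finite-dimensional, so the original definition of proximity bias applies unchanged. Neither restriction in Corollary 3.7 is then needed.

**Proposition 3.8.** *Let $\Omega\subset\mathbb R^d\setminus\{0\}$ be a finite set that affinely spans $\mathbb R^d$. Let $\mathcal H$ be the space of all maps $\Omega^t\to\mathbb R^{d'\times t}$, with any inner product. For $N=1$ and all $a,d'\ge1$, the set $\operatorname{Vor}_{\mathcal F_a}(\mathcal F_1)$ has nonempty interior in $\mathcal H$.*

*Proof idea.* Constant sequences determine $V$. For fixed $V$ the model lies in a product of polytopes, and a rank-one hard head is a vertex of this product. See Appendix C. ∎

## 4 Discussion

The absence of a geometric preference for low rank is a property of lightning attention that softmax normalization can destroy. For a single head with continuous tokens, the preference is carried entirely by max-pooling. It therefore depends on where the tokens lie, which has no effect in the lightning classification.

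Several questions remain. Our converse covers only one head. The constants in Theorem 3.1 depend exponentially on $dt$, so we do not know how likely the collapse is in high dimension. We also do not know whether it persists in the inner layers of a deep transformer.

### AI use statement

This paper, including its proofs, was produced by an AI system.

# Supplementary Materials

We write $\varsigma(u)=1/(1+e^{-u})$, and $\mathbb E[Y;B]$ for $\mathbb E[Y\mathbf 1_B]$. Positive constants $c,C$ may change from line to line.

Let $\operatorname{gap}_v$ be the difference between the two largest of the numbers $v^\top x_j$. For a unit vector $\omega$ and $j\ne l$, the variable $\omega^\top(x_j-x_l)$ has conditional density at most $C$ given the query, because one of the two tokens is not the query. Hence
$$
\mathbb P(\operatorname{gap}_\omega\le s\mid x_i)\le Cs,\qquad \mathbb E[e^{-r\operatorname{gap}_\omega}\mid x_i]\le\frac{C}{1+r}. \tag{2}
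$$

## A Proofs of the Multi-Head Results

In the lemmas of this section, constants depend only on $\Omega,\rho,t$ and $\mathbf w$.

### A.1 The deficit of a head

The *deficit* of a scalar soft head is
$$
\Delta=M_v-f_{A,v^\top}=\sum_jp_jg_j\ge0,\qquad p_j=p_j(Ax_i),\quad g_j=M_v-v^\top x_j .
$$

**Lemma A.1.** *For all $A,v$ and all $\gamma,\eta>0$,*
$$
\mathbb E[\Delta;\ \operatorname{gap}_v\ge\gamma,\ \Delta\le\eta]\le C\sqrt{\eta/\gamma}\ \mathbb E\Delta .
$$

*Proof.* Fix $i$, and let $T$ replace each $x_j$ by $(x_j+x_i)/2$. By convexity, $T$ maps $\Omega^t$ into itself. It fixes the query and has Jacobian $2^{-d(t-1)}$, so
$$
\mathbb E[\Delta\circ T]\le\bigl(2^d\max_\Omega\rho/\min_\Omega\rho\bigr)^{t-1}\,\mathbb E\Delta .
$$
The map $T$ halves all differences of values and all differences of scores. Therefore
$$
g_j\circ T=g_j/2,\qquad p_j\circ T=\frac{\sqrt{p_j}}{\sum_l\sqrt{p_l}}\ge\sqrt{p_j/t}.
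$$
On the event in the lemma, each $j$ with $g_j>0$ has $g_j\ge\gamma$, and so $p_j\le\eta/\gamma$. This gives $\sqrt{p_j}\ge p_j\sqrt{\gamma/\eta}$. Hence $\Delta\le2\sqrt{t\eta/\gamma}\,(\Delta\circ T)$ on that event, and we take expectations. ∎

For a sum of $N$ heads, the total deficit is $\Delta=F_{\mathbf v}-f=\sum_m\Delta_m$. Since $0\le\Delta_m\le\Delta$, applying the lemma to each head gives
$$
\mathbb E\bigl[\Delta;\ \min_m\operatorname{gap}_{v_m}\ge\gamma,\ \Delta\le\eta\bigr]\le C\sqrt{\eta/\gamma}\ \mathbb E\Delta. \tag{3}
$$

**Lemma A.2.** *The deficit of a soft head satisfies*
$$
\mathbb E\Delta\ge c\,|v|\left(\frac{1+\|\Pi_vA\|}{1+\|A\|}\right)^2 .
$$

*Proof.* We may assume $|v|=1$ and consider only $i=1$. Fix a ball $B(x_0,3r)\subset\Omega$. Condition on $x_1\in B(x_0,r)$, and put
$$
y=Ax_1,\qquad \tau=\frac{1+|\Pi_vy|}{1+|y|}\le1 .
$$
Consider the event that $x_2=x_1+sv+z$ with
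$$
r\tau/4\le s\le r\tau/2,\qquad z\perp v,\qquad|z|\le r,\qquad y^\top z\le-r|\Pi_vy|/2,
$$
and that $v^\top x_l\le v^\top x_1$ for all $l\ge3$. Its conditional probability is at least $c\tau$.

On this event, $y^\top(x_2-x_1)\le\frac r2(\tau|y|-|\Pi_vy|)\le\frac r2$. Thus $1-p_2\ge\varsigma(-r/2)$, and $\Delta\ge(1-p_2)s\ge c\tau$. It follows that $\mathbb E[\Delta\mid x_1]\ge c\tau^2$. Now integrate over $x_1$, using $|y|\le C\|A\|$ and $\int_{B(x_0,r)}|\Pi_vAx|^2dx\ge c\|\Pi_vA\|^2$. ∎

### A.2 Recovering the value vectors

We must rule out good approximations in which large heads cancel. The argument adapts the classical fact that limits of exponential sums of bounded order are smooth (Braess, 1986).

**Lemma A.3.** *Let $f^n$ be sums of $N$ soft heads with value vectors $\mathbf v^n$, and suppose $f^n\to F_{\mathbf w}$. After passing to a subsequence and relabeling the heads, $\mathbf v^n\to\mathbf w$.*

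*Proof.* By Fubini's theorem, after passing to a subsequence we can fix $x_1,x_3,\dots,x_t\in\operatorname{int}\Omega$ so that the first column of $f^n$ converges to $F_{\mathbf w}$ in $L^2(\Omega)$, as a function of $x=x_2$.

In this variable $F_{\mathbf w}$ is convex and piecewise affine. Its gradient jumps by $w_m$ across the hyperplane
$$
P_m=\{x:w_m^\top x=\max_{l\neq2}w_m^\top x_l\}.
$$
These $N$ hyperplanes are distinct, and each meets $\operatorname{int}\Omega$. The $m$-th head of $f^n$ has the form
$$
b^n_m+\bigl((v^n_m)^\top x-b^n_m\bigr)\,\varsigma\bigl(s^n_m(x)\bigr),
$$
where $s^n_m$ is affine and $|b^n_m|\le C|v^n_m|$. Pass to a subsequence along which each $s^n_m$ either converges, or diverges in norm with a limiting direction $s_m$. In the second case put $Q_m=\{s_m=0\}$, which is a hyperplane or empty.

*Step 1: each $P_m$ is one of the $Q_m$.* Let $B\subset\operatorname{int}\Omega$ be a closed ball that misses all the $Q_m$. Choose signs so that
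$$
Z_n=\prod_m\bigl(1+e^{\pm s^n_m}\bigr)
$$
converges uniformly on $B$ to a positive smooth function $Z$. This is possible because the diverging factors can be made to tend to $1$.

The function $Z_nf^n$ is a sum of $2^N$ terms, each an affine function times the exponential of a linear one. Fix $u$ with $w_m^\top u\neq0$ for all $m$. Then $Z_nf^n$ is annihilated by a nonzero polynomial in $\partial_u$ of degree $2^{N+1}$. Normalize its coefficient vector and pass to a limit in the sense of distributions. We find that $ZF_{\mathbf w}$ is annihilated by a nonzero polynomial in $\partial_u$.

Since $ZF_{\mathbf w}$ is continuous, it solves this differential equation on every segment in $\operatorname{int}B$ parallel to $u$. Hence $F_{\mathbf w}$ is smooth on these segments, and no $P_m$ meets $\operatorname{int}B$. This shows $P_m\cap\operatorname{int}\Omega\subset\bigcup_lQ_l$. There are at most $N$ sets $Q_l$, so all the $s_m^n$ diverge, and $Q_m=P_m$ after relabeling.

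*Step 2: the values converge.* Let $R_n=\max(1,|v_1^n|,\dots,|v_N^n|)$. We may assume that $1/R_n\to\kappa$, $v^n_m/R_n\to\hat v_m$ and $b^n_m/R_n\to\hat b_m$. Then
$$
\kappa F_{\mathbf w}=\sum_m\Bigl(\hat b_m+(\hat v_m^\top x-\hat b_m)\mathbf 1_{\{s_m>0\}}\Bigr)\quad\text{almost everywhere.}
$$
Let $I$ be the set of $m$ for which $s_m$ decreases in the direction $w_m$. Comparing the jumps of the gradient across $P_m$ gives $\hat v_m=-\kappa w_m$ for $m\in I$, and $\hat v_m=\kappa w_m$ otherwise. Since $\max(\kappa,|\hat v_1|,\dots,|\hat v_N|)=1$, we have $\kappa>0$.

Comparing the gradients themselves now gives $\sum_{m\in I}w_m=0$. The $w_m$ lie strictly on one side of a hyperplane through the origin, so $I$ is empty. Thus $v^n_m\to w_m$. ∎

**Lemma A.4.** *Every sum $f$ of $N$ soft heads that is close enough to $F_{\mathbf w}$ satisfies $|\mathbf v-\mathbf w|\le C\|f-F_{\mathbf w}\|$, after relabeling.*

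*Proof.* Otherwise Lemma A.3 gives a sequence with $\delta_n=|\mathbf v^n-\mathbf w|\to0$ and $\|f^n-F_{\mathbf w}\|=o(\delta_n)$. We may assume that $(\mathbf v^n-\mathbf w)/\delta_n\to\dot{\mathbf v}\neq0$. By bounded convergence, the total deficits satisfy
$$
\frac{\Delta^n}{\delta_n}=\frac{F_{\mathbf v^n}-f^n}{\delta_n}\ \longrightarrow\ \phi=\sum_m\dot v_m^\top x^*(w_m)\qquad\text{in }L^2 .
$$
In particular $\phi\ge0$.

Let $G=\{\min_m\operatorname{gap}_{w_m}\ge2\gamma\}$. Split $G$ according to whether $\Delta^n\le\eta$. For large $n$, inequality (3) gives
$$
\mathbb E[\Delta^n;G]\le C\sqrt{\eta/\gamma}\ \mathbb E\Delta^n+\|\Delta^n\|^2/\eta .
$$
Divide by $\delta_n$. Let $n\to\infty$, then $\eta\to0$, then $\gamma\to0$. We obtain $\phi=0$ almost everywhere. But the gradient of $\phi$ in $x_2$ jumps by $\dot v_m$ across $P_m$. So $\dot{\mathbf v}=0$, a contradiction. ∎

### A.3 Proof of Theorem 3.1

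Each log-sum-exp exceeds the corresponding maximum by an amount between $\beta^{-1}\log(1+e^{-\beta\operatorname{gap}_{w_m}})$ and $t\beta^{-1}e^{-\beta\operatorname{gap}_{w_m}}$. By (2), $\|L_\beta-F_{\mathbf w}\|\le C\beta^{-3/2}$.

We choose $\delta$ small below, and then $\beta_0\geq 1$ so large that this norm is at most $\delta/\beta$. Put $\varepsilon=\lambda\delta/\beta$. Then $\|h-F_{\mathbf w}\|\le2\varepsilon$.

Let $f$ be a sum of $N$ soft heads with $\|h-f\|\le3\varepsilon$. Lemma A.4 gives $|\mathbf v-\mathbf w|\le C\varepsilon$. So there is a constant $C_1$, independent of $\delta,\beta,\lambda$, such that $\eta=C_1\varepsilon$ satisfies
$$
\nu:=h-F_{\mathbf v}\ \ge\ \lambda(L_\beta-F_{\mathbf w})-\eta,\qquad|\operatorname{gap}_{v_m}-\operatorname{gap}_{w_m}|\le\eta .
$$
Thus $\nu\ge-\eta$ everywhere. For small $\delta$, if $\operatorname{gap}_{v_m}<1/\beta$ for some $m$, then $\operatorname{gap}_{w_m}<2/\beta$ and
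$$
\nu\ge\frac\lambda\beta\log(1+e^{-2})-\eta\ge\eta .
$$

Let $\Delta=F_{\mathbf v}-f$, and let
$$
B=\{\min_m\operatorname{gap}_{v_m}\ge1/\beta,\ \Delta\le3\eta\}.
$$
The bounds on $\nu$ give $\Delta+2\nu\ge\eta$ outside $B$, and $\Delta+2\nu\ge-2\eta$ on $B$. By (3), $\mathbb E[\Delta;B]\le C\sqrt{3\eta\beta}\,\mathbb E\Delta$. Since $\eta\beta\le C_1\delta$, this is at most $\mathbb E\Delta/6$ for small $\delta$. Therefore
$$
\ell_h(f)-\ell_h(F_{\mathbf v})=\mathbb E[\Delta(\Delta+2\nu)]\ \ge\ \eta\,\mathbb E\Delta-3\eta\,\mathbb E[\Delta;B]\ \ge\ \frac\eta2\,\mathbb E\Delta. \tag{4}
$$

*Part 1.* Take any sequence of sums of soft heads that is minimizing for $\ell_h$ on $\mathcal F_a$. Since $F_{\mathbf w}\in\mathcal F_a$, it eventually satisfies $\|h-f^n\|\le3\varepsilon$. Since $F_{\mathbf v^n}\in\mathcal F_a$, inequality (4) gives $\mathbb E\Delta^n\to0$ and shows that $F_{\mathbf v^n}$ is also minimizing. The $\mathbf v^n$ are bounded, so a subsequence of $f^n$ converges in $L^1$ to a minimizer $F_{\mathbf v}$. Every minimizer is the limit of such a sequence, so every minimizer has this form.

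*Part 2.* If $\|h-f\|\le3\varepsilon$, then $|v_m|\ge|w_m|/2$, and (1) follows from (4) and Lemma A.2. Otherwise the excess loss is at least $5\varepsilon^2$, while the ratios in (1) are at most $1$. ∎

### A.4 Proofs of the remarks

*Remark 3.3.* Lemmas A.1, A.3 and A.4 use only that the vector $Ax_i$ depends on $X$ through $x_i$. So they hold with a query bias. Moreover $M_v$ is then the limit of heads with $A=0$ and $b=rv$, $r\to\infty$, for every $\Omega$.

For vector outputs with $\operatorname{rank}V_m\le1$, let the first row of $h$ be as in Theorem 3.1, and let the remaining rows have uniform norm less than $\varepsilon$. If $\|h-f\|\le3\varepsilon$, then (4) holds for the first row $\sum_mf_m$ of $f$. Each $V_m$ has a nonzero first row, so the remaining rows of $f$ are $\sum_mo_mf_m$ with $o_m\in\mathbb R^{d'-1}$.

Since $0\le\Delta_m\le\Delta$, we have $\|f_m-M_{w_m}\|\le C\varepsilon$. The $M_{w_m}$ have distinct kinks and so are linearly independent. Hence $|o_m|\le C\varepsilon$. Replacing each $f_m$ by $M_{v_m}$ therefore changes the loss of the remaining rows by at most $C\varepsilon^2\,\mathbb E\Delta$. For small $\varepsilon$, (4) holds for the full loss with $\eta/4$ in place of $\eta/2$, and we conclude as before. ∎

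*Remark 3.4.* Targets of the form $h=h_0+\varepsilon\log\operatorname{dist}(x_i,\partial\Omega)$, with $h_0$ continuous and $\varepsilon>0$, are dense in $L^2$. Fix such a target and $v\ne0$.

Choose $q_n$ so that the caps $\Omega_n=\{x\in\Omega:q_n^\top x<0\}$ have positive volume tending to zero. The hard heads with $A=vq_n^\top$ converge to $M_v$. They differ from it by $R=\max_jv^\top x_j-\min_jv^\top x_j$ when $x_i\in\Omega_n$. So they change the loss by
$$
\mathbb E\bigl[R\,(R+2h-2M_v);\ x_i\in\Omega_n\bigr].
$$
This is negative for large $n$, because $h\to-\infty$ uniformly on these events. ∎

## B Proofs of the Single-Head Results

**Lemma B.1.** *If a sequence of soft heads converges in $\mathcal H$, then along a subsequence $V_n$ converges, and $A_n$ either converges or diverges with a limiting direction. The limit is the corresponding soft or hard head.*

*Proof.* Choose a subsequence on which $A_n$ behaves as stated. Then the attention weights converge almost everywhere. If $V_n$ were unbounded, dividing by $\|V_n\|$ would produce a vanishing head with $V\neq0$. This is impossible. A soft head is continuous and equals $Vx$ on the constant sequence $(x,\dots,x)$. A hard head outputs one of the vectors $Vx_j$, and these are almost surely nonzero. ∎

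### B.1 Softening a hard head

Fix a continuous target $h$ and $V\ne0$. Constants may now depend on them. Put
$$
D(x,y)=\mathbb E\bigl[\,|h-V\bar x(y)|^2-|h-Vx^*(y)|^2\ \big|\ x_i=x\bigr].
$$

**Lemma B.2.** *We have $|D(x,y)|\le C/(1+|y|)$. If $\omega$ is a unit vector, $x^n\to x\in\operatorname{int}\Omega$ and $r_n\to\infty$, then*
$$
\limsup_n\,r_nD(x^n,r_n\omega)\le0 .
$$
*The inequality is strict unless $V$ vanishes on $\omega^\perp$.*

*Proof.* The first claim follows from $|\bar x(y)-x^*(y)|\le Ce^{-\operatorname{gap}_y}$ and (2).

Fix $i$. Let $\phi_j=|h-Vx_j|^2$, and let $p_j^*$ be the indicator that $x_j$ has the largest score. The bias–variance identity shows that the integrand of $D$ is
$$
\sum_{j\ne i}(p_j-p_j^*)(\phi_j-\phi_i)-\sum_{j<l}p_jp_l\,|V(x_j-x_l)|^2. \tag{5}
$$

Fix $j\ne i$. Put $b=\max_{l\ne j}\omega^\top x_l$, and substitute $x_j=z+(b+u/r_n)\omega$ with $z\perp\omega$. The Jacobian cancels the factor $r_n$. We have
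$$
p_j=\frac{e^u}{e^u+Z},\qquad Z=\sum_{l\ne j}e^{r_n(\omega^\top x_l-b)}\in[1,t],
$$
and so $|p_j-p_j^*|\le te^{-|u|}$.

For almost all $z$ and almost all remaining tokens, $Z\to1$ and the limit of $x_j$ is not in $\partial\Omega$. The second statement holds because the limiting hyperplane passes through a token in $\operatorname{int}\Omega$. Hence $(\phi_j-\phi_i)\rho(x_j)$ converges boundedly to a limit that does not depend on $u$. The function $\varsigma(u)-\mathbf 1_{\{u>0\}}$ is odd almost everywhere. By dominated convergence, the first sum in (5) contributes $o(1)$ to $r_nD$.

All terms of the second sum are nonnegative. Keep only the pair $\{i,j\}$, on the event that $\omega^\top x_l<\omega^\top x$ for all $l\ne i,j$. This event has positive probability, and on it $p_ip_j\to\varsigma(u)\varsigma(-u)$. By Fatou's lemma, the lower limit of its contribution is at least a positive multiple of
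$$
\int_{\Omega\cap(x+\omega^\perp)}|V(x'-x)|^2\rho(x')\,dx' .
$$
This is positive unless $V$ vanishes on $\omega^\perp$. ∎

*Proof of Theorem 3.5.* Let $f$ be the hard head with parameters $(A,V)$. The soft heads $f_{\beta A,V}$ lie in $\mathcal F_a$ and converge to $f$, and
$$
\Gamma(\beta):=\ell_h(f_{\beta A,V})-\ell_h(f)=\int_\Omega D(x,\beta Ax)\rho(x)\,dx .
$$
We show that $\Gamma(\beta)<0$ for large $\beta$, outside the stated exception.

*Case 1: $\operatorname{rank}A\ge2$.* By Lemma B.2, $\beta|D(x,\beta Ax)|\le C/|Ax|$, and this is integrable on $\Omega$. The matrix $V$ vanishes on at most one hyperplane, so it does not vanish on $(Ax)^\perp$ for almost every $x$. Lemma B.2 and Fatou's lemma give $\limsup\beta\,\Gamma(\beta)<0$.

From now on $A=kq^\top$, with unit vectors $k$ and $q$.

*Case 2: $q^\perp$ misses $\operatorname{int}\Omega$.* Then $0\notin\Omega$. After changing the signs of $k$ and $q$, we have $f=Vx^*(k)$. So we may replace $q$ by a vector that is positive on all of $\Omega$. Then $1/|Ax|$ is bounded. The argument of Case 1 applies unless $V=ok^\top$, and in that case $f=o\,M_k$.

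In the last two cases $q^\perp$ meets $\operatorname{int}\Omega$. Write $x=z+sq$ with $z\perp q$. Almost no such $z$ lies in $\partial\Omega$.

*Case 3: $V$ does not vanish on $k^\perp$.* The regions $|s|\le1/\beta$ and $|s|\ge1$ contribute $O(1/\beta)$. In between, substitute $s=\pm\beta^{-\alpha}$ and put $r=\beta^{1-\alpha}$. Then
$$
\frac{\beta\,\Gamma(\beta)}{\log\beta}=o(1)+\sum_\pm\int_{q^\perp}\int_0^1r\,D(z\pm\beta^{-\alpha}q,\pm rk)\,\rho(z\pm\beta^{-\alpha}q)\,d\alpha\,dz .
$$
The integrand is bounded and has bounded support. For $0<\alpha<1$, it eventually vanishes if $z\notin\Omega$. It has a negative upper limit if $z\in\operatorname{int}\Omega$, by Lemma B.2. Fatou's lemma gives the claim.

*Case 4: $V=ok^\top$.* Let $\xi_j=k^\top x_j$, with maximum $\xi_+$ and minimum $\xi_-$. Put $g(u)=k^\top\bar x(uk)$ and $g^*(u)=k^\top x^*(uk)$. Then
$$
|g-g^*|\le\sum_{j\ne l}|\xi_j-\xi_l|\,e^{-|u|\,|\xi_j-\xi_l|}.
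$$
Given the query, the expectation of the right side is at most $C/(1+|u|)^2$. Also $D(x,uk)$ is continuous in $x$. Substituting $s=u/\beta$, dominated convergence gives
$$
\beta\,\Gamma(\beta)\to\int_{\Omega\cap q^\perp}\int_{\mathbb R}D(z,uk)\,du\ \rho(z)\,dz .
$$

By Fubini's theorem we may integrate in $u$ for a fixed sequence with distinct $\xi_j$. The function $g-g^*$ is the derivative of $\log\sum_je^{u\xi_j}-\max_ju\xi_j$, which tends to $0$ as $u\to\pm\infty$. So $\int(g-g^*)\,du=0$. Since $g^*\in\{\xi_+,\xi_-\}$, we have
$$
|h-og|^2-|h-og^*|^2=\bigl(|o|^2(\xi_++\xi_-)-2h^\top o\bigr)(g-g^*)-|o|^2(\xi_+-g)(g-\xi_-).
$$
The first term integrates to zero and the second is strictly negative. So the limit of $\beta\,\Gamma(\beta)$ is negative. ∎

### B.2 Dimension counts

The next lemma is a form of the argument of Bulinskaya (1961). It plays the role of the dimension counts in Ribot et al. (2026, Appendix B).

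**Lemma B.3.** *Let $\Theta$ be a manifold of dimension $n$, and let $k>n$. Suppose that $f_\theta,\chi_1(\theta),\dots,\chi_k(\theta)$ are locally bounded in $L^\infty$ and locally Lipschitz in $L^1$, as functions of $\theta\in\Theta$. Suppose also that the $\chi_j(\theta)$ are linearly independent for each $\theta$. For a random target $h$, almost surely no $\theta$ satisfies $\langle h-f_\theta,\chi_j(\theta)\rangle=0$ for all $j$.*

*Proof.* It suffices to treat a compact subset of a chart and the event $\|h\|_\infty\le R$. Let $G(\theta)\in\mathbb R^k$ be the vector of these inner products. It is Gaussian, with a nonsingular covariance that is continuous in $\theta$. So its density is uniformly bounded. On our event, $G$ is Lipschitz with a deterministic constant. A zero of $G$ therefore forces $|G|\le C\varepsilon$ at one of the $O(\varepsilon^{-n})$ points of an $\varepsilon$-net. This has probability $O(\varepsilon^{k-n})$, which tends to zero. ∎

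**Lemma B.4.** *The differential of $(A,V)\mapsto f_{A,V}$ is injective when $V\neq0$.*

*Proof.* Suppose that the derivative in the direction $(\dot A,\dot V)$ vanishes on $\Omega^t$. It is analytic, so it vanishes on $\mathbb R^{d\times t}$. Near $X=0$, the first column of $f_{A,V}$ is
$$
V\mu+V\Sigma Ax_1+O(\|X\|^5),
$$
where $\mu$ and $\Sigma$ are the empirical mean and covariance of the tokens. The linear term gives $\dot V=0$. Now take $x_2=x_1+z$ and all other tokens equal to $x_1$. The cubic term gives $(Vz)(z^\top\dot Ax_1)=0$ for all $z$ and $x_1$. Hence $\dot A=0$. ∎

*Proof of Theorem 3.6.* At a local minimizer $f$, the residual $h-f$ is orthogonal to the velocity of every smooth curve through $f$ in $\mathcal F_a$. We go through the points of $\mathcal F_{a-1}\cup U$, using Lemma B.1.

If $f=0$, then $h$ is orthogonal to every $f_{0,V}$. This has probability zero.

Soft heads with $V\neq0$ and $\operatorname{rank}A=s<a$ have $dd'+s(2d-s)$ parameters. We can vary $V$ freely, and we can vary any one entry of $A$ without leaving $\mathcal F_a$. By Lemma B.4, this gives $dd'+d^2$ independent velocities. Lemma B.3 excludes these heads.

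The remaining soft heads in $U$ have $A=vq^\top$ and $V=ov^\top$, with $|v|=1$ and $q,o\ne0$. They have $2d+d'-1$ parameters. Varying $V$ freely, and $A$ among the rank-one matrices, gives $2d+dd'-1$ independent velocities. Lemma B.3 excludes them too.

By Theorem 3.5, the only hard heads to consider are $o\,M_v$ with $|v|=1$, and only when $0\notin\Omega$. They have $d+d'-1$ parameters. Varying $V$ in $Vx^*(v)$ gives $dd'$ independent velocities. These are Lipschitz in $L^1$ by (2), since $x^*(v)\ne x^*(v')$ implies $\operatorname{gap}_v\le C|v-v'|$. We have $dd'-(d+d'-1)=(d-1)(d'-1)$, so Lemma B.3 excludes these heads when $d'>1$. When $d'=1$, they are max-poolings up to sign. ∎

## C Proof of Proposition 3.8

Choose $v$ so that $v^\top x$ takes distinct values on $\Omega$, and choose $q$ so that $q^\top x\ne0$ on $\Omega$. Let $g_V$ be the hard head with parameters $(vq^\top,V)$, and write $x^*$ for the token it selects. The heads $g_V$ form a linear subspace $S\subset\mathcal F_1$.

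Evaluating the first column on the constant sequences of $d$ linearly independent tokens defines a linear map $f\mapsto V(f)$ on $\mathcal H$. It returns the value matrix of every head. So $\pi f=g_{V(f)}$ is a linear projection onto $S$. For a soft head, the $i$-th column of $f-\pi f$ is $\sum_jp_jV(x_j-x^*)$.

Put $V_0=e_1v^\top$, and define
$$
\Lambda(f)=\sum_{X,i}\operatorname{sign}(q^\top x_i)\,e_1^\top f(X,i).
$$
For $V$ near $V_0$, every $x_j\ne x^*$ satisfies $\operatorname{sign}(q^\top x_i)\,e_1^\top V(x_j-x^*)\le-c$. Hence there is $c_0>0$ such that
$$
\Lambda(f-\pi f)\le-c_0\|f-\pi f\|
$$
for all soft heads near $g_{V_0}$. By continuity, this holds for all $f\in\mathcal F_a$ near $g_{V_0}$.

Let $\nu\in S^\perp$ represent the functional $f\mapsto\Lambda(f-\pi f)$. Take $g\in S$ near $g_{V_0}$, and $\nu'\in S^\perp$ with $\|\nu'-\nu\|<c_0$. For all $f\in\mathcal F_a$ near $g_{V_0}$,
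$$
\langle\nu',f-g\rangle=\langle\nu',f-\pi f\rangle\le0 .
$$
So $g$ is at least as close to $h=g+\varepsilon\nu'$ as any such $f$. For a fixed small $\varepsilon>0$, all other points of $\mathcal F_a$ are farther from $h$. As $g$ and $\nu'$ vary, the targets $h$ fill an open subset of $\mathcal H$. ∎
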